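\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Global Recovery and a Complexity Threshold\\ for Structured Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ravishankar, Ma, and Needell showed that alternating minimization recovers a unitary sparsifying transform from a good initialization whenever a spectral parameter $q$ of the coefficient matrix is below one. We determine what this deterministic parameter guarantees when no initialization is available. For $s$-sparse coefficients, at most one model of the data has $q^2<1/(s+1)$, and a deterministic polynomial-time algorithm recovers it exactly. The supports and nonzero values are otherwise arbitrary, and the transform may be any invertible matrix. The condition is tight in two senses. Uniqueness can fail at $q^2=1/(s+1)$, and for every $s\ge 9$, unitary dictionary learning is NP-hard on instances with $q^2<9/s$. Above the threshold, we recover the model from $N$ signals in time $N^{O(1+sq^2)}$, for every support pattern and almost all values with $q^2<1/3$. The main tool is a semidefinite program that amplifies a correlation of $\sqrt2\,q$ with an unknown row until the row is found.

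\smallskip\noindent
\emph{Keywords:} Dictionary learning, Transform learning, Deterministic guarantees, List decoding, Semidefinite programming, NP-hardness.
\end{abstract}

\section{Introduction}\label{sec:intro}

For sparse recovery with a known dictionary, deterministic conditions such as incoherence guarantee that the solution is unique and can be found efficiently. When the dictionary must be learned, these two questions have mostly been studied separately. Efficient algorithms rely on random coefficients or on a good initial guess, and deterministic uniqueness theorems come without efficient algorithms. This work shows that one spectral quantity, introduced in \cite{RMN} as a bound on a local convergence rate, answers both questions. We first review earlier guarantees, and then describe the learning problem, our algorithm, and our results.

\subsection{Background}

A sparsifying transform for a data matrix $P$ is a matrix $W$ such that $Z=WP$ has sparse columns. If $W$ is invertible, then $W^{-1}$ is a complete dictionary for the data. Unitary transforms are popular because they can be fitted by alternating between thresholding and a singular value decomposition \cite{RB}.

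The closest work to ours is that of Ravishankar, Ma, and Needell \cite{RMN}. They proved local linear convergence of this alternating method under a deterministic spectral condition on $Z$. Their convergence radius is at most $1/(2\sqrt s)$ in Frobenius norm and shrinks with the smallest nonzero coefficient. They left the role of initialization to future work. The later analysis of Liang et al.\ \cite{Liang} covers complete dictionaries, but it is also local and uses random coefficients.

Global guarantees are known for probabilistic models. The methods include linear programming \cite{SWW}, overlapping clustering \cite{AGM}, nonconvex optimization \cite{SQW,BJS}, and sums of squares \cite{BKS,MSS}, and several of them allow sparsity linear in the dimension. Awasthi and Vijayaraghavan \cite{AV} allow many supports to be adversarial, but their algorithm needs a random portion of the data. Among recent results, Jin \cite{Jin} showed that the $\ell_4$ norm, the population objective of \cite{Zhai}, has no spurious local maxima on the orthogonal group. Christie et al.\ \cite{IAR} proved recovery from random starts when the columns of $Z$ are all the binary $s$-sparse vectors.

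For general deterministic data, there are uniqueness theorems based on combinatorial or geometric conditions \cite{HS,GH,CG,HH}. They do not provide recovery in time polynomial in both the dimension and the sparsity. Bhaskara and Tai \cite{BT} give an efficient worst-case algorithm, which returns an approximate factorization with more atoms and more nonzeros. Tillmann \cite{Till} proved that dictionary learning without the unitary constraint is NP-hard.

\subsection{Learning Formulation and Algorithm}\label{sec:form}

Let $P\in\R^{n\times N}$ have rank $n$. The unitary learning problem of \cite{RMN} is
\begin{equation}\label{eq:problem}
\min_{W,Z}\ \|WP-Z\|_F^2\quad\text{s.t.}\quad W^TW=\Id,\quad \|Z_{(\cdot,j)}\|_0\le s\ \ \forall j.
\end{equation}
For a rank-$n$ matrix $Z$, let $D_kZ\tilde D_k$ be the matrix obtained by setting to zero the $k$th row of $Z$ and all columns outside the support of that row. With $\kappa$ denoting the condition number, the spectral parameter of \cite{RMN} is
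\begin{equation}\label{eq:q}
q(Z)=\frac{\kappa^4(Z)}{\|Z\|_2}\ \max_{1\le k\le n}\|D_kZ\tilde D_k\|_2 .
\end{equation}
It is small when the signals that use a given atom carry little energy in every other direction. The local theory of \cite{RMN} requires $q<1$.

Our algorithm works with the whitened data $U=(PP^T)^{-1/2}P$, whose columns satisfy $\sum_j u_ju_j^T=\Id$. The map $w\mapsto U^Tw$ is an isometry from $\R^n$ onto the row space of $P$. For a unit vector $w$, put
\[
S(w)=\{j:\ip{w}{u_j}\ne0\},\qquad M_w=\sum_{j\in S(w)}u_ju_j^T .
\]
Then $0\preceq M_w\preceq\Id$ and $M_ww=w$. We will see that the rows of $Z$ correspond to vectors $w$ for which the second largest eigenvalue $\lambda_2(M_w)$ is at most $q^2$.

Algorithm~\ref{alg:main} finds these vectors one at a time. It forms seeds from a few signals and passes them to a decoder. The decoder alternates between a semidefinite program and a rounding step, and it is constructed in Section~\ref{sec:decoder}.

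\begin{algorithm}
\caption{Recovery without initialization}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} data $P$ and an integer $r\ge1$
\State \textbf{Initialize:} $\mathcal K=\emptyset$ and $\mathcal E=\{\tfrac13(\tfrac56)^i: i=0,1,\dots\}\cap[\tfrac1{3n},\tfrac13]$
\While{$|\mathcal K|<n$}
\State Let $R$ be the orthogonal projector onto $\spn(\mathcal K)^\perp$.
\State For all $j_1,\dots,j_r$, form a $0.1$-net of the unit sphere of $\spn(Ru_{j_1},\dots,Ru_{j_r})$.
\State Let the seeds be all these net points together with $e_1,\dots,e_n$.
\State Run the decoder of Theorem~\ref{thm:decode} for every seed and every $\eta\in\mathcal E$.
\State Convert the outputs to exact candidates $w$ (Appendix~\ref{app:bits}).
\State Among the candidates outside $\spn(\mathcal K)$, add to $\mathcal K$ one minimizing $\lambda_2(M_w)$.
\EndWhile
\State \textbf{Output:} $Z$ with rows proportional to $w^TU$, $w\in\mathcal K$, and $W=ZP^T(PP^T)^{-1}$
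\end{algorithmic}
\end{algorithm}

\subsection{Contributions}

We locate the boundary of worst-case global recovery at $q^2\asymp1/s$. For $q^2<1/(s+1)$, the model is unique and Algorithm~\ref{alg:main} finds it in polynomial time. The constant is sharp for uniqueness, and enlarging the bound to $9/s$ makes Problem~\eqref{eq:problem} NP-hard. To our knowledge, no earlier work derives exact polynomial-time recovery from a spectral condition alone. We need no bound on the ratio between the largest and smallest coefficients, on how often each atom is used, or on the conditioning of the dictionary. We also give guarantees above the threshold and for noisy data.

These results concern computational complexity. The exponents and constants in our running times are large, and we make no claim about the global behavior of the alternating method of \cite{RMN}.

Several ingredients are borrowed. Minimizing a norm over a convex relaxation, so that the minimizer correlates with every true solution, is an idea from list-decodable regression \cite{KKK,RY}. We also use Maurey's sampling argument \cite{Pisier} and its greedy version, as in kernel herding \cite{CWS}. The lower bounds use the extremal vectors of the discrete uncertainty principle \cite{DS}, a moment inequality for mutually unbiased bases \cite{WYM}, and a pigeonhole argument as in \cite{HS}. We prove the versions that we need.

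\subsection{Organization}

Section~\ref{sec:analysis} states and proves the results, and Section~\ref{sec:concl} lists open questions. Appendix~\ref{app:bits} treats finite precision, and Appendix~\ref{app:noise} treats noise.

\section{Recovery Analysis}\label{sec:analysis}

We fix notation and assumptions, state all the results, and then turn to the proofs.

\subsection{Notation}

Throughout, $n,s\ge2$, and $\|\cdot\|$ is the Euclidean norm. In algorithmic statements, the input is rational and has bit length $L$. For a set $S$ of column indices, $M_S=\sum_{j\in S}u_ju_j^T$, and $z_S$ is the vector $z$ with its entries outside $S$ set to zero.

A unit vector $w$ is \emph{$(\eta,\eps)$-isolated} if some set $S$ satisfies
\begin{equation}\label{eq:iso}
\sum_{j\notin S}\ip{w}{u_j}^2\le\eps^2,\qquad M_S\preceq\eta\,\Id+(1-\eta)ww^T .
\end{equation}
For $\eps=0$ we say \emph{$\eta$-isolated}, which is equivalent to $\lambda_2(M_w)\le\eta$. We always write $\mu=\eta/(1-\eta)$.

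A \emph{model} of $P$ is a pair $(W,Z)$ with $W$ invertible and $Z=WP$. Its \emph{atoms} are the unit vectors $w_k$ such that $w_k^TU$ is a positive multiple of the $k$th row of $Z$. Two models are \emph{equivalent} if they differ only in the order and scaling of their rows. For unitary models, the scalings are signs.

\subsection{Assumptions}

The results use the following assumptions, in which $q=q(Z^*)$.
\begin{enumerate}[label=$(A_{\arabic*})$,itemsep=0pt]
\item \textbf{Generative model:} $W^*P=Z^*$, where $W^*$ is invertible and $P$ has rank $n$.
\item \textbf{Sparsity:} every column of $Z^*$ has at most $s$ nonzeros.
\item \textbf{Spectral property:} $q^2<1/(s+1)$.
\item \textbf{Generic values:} for every nonzero $a\in\R^n$, fewer than $\|a\|_0$ columns of $Z^*$ are orthogonal to $a$ and have a support that meets the support of $a$.
\end{enumerate}
The main theorem uses only $(A_1)$--$(A_3)$. Assumption $(A_4)$ is used when $(A_3)$ fails. It holds for almost all values on any given support pattern.

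\subsection{Results}

Theorems~\ref{thm:main} and~\ref{thm:hard} give the two sides of the threshold. Theorems~\ref{thm:generic} and~\ref{thm:noise} describe what remains possible above it. The recovery guarantees all rest on Theorem~\ref{thm:decode}.

\subsubsection{Main Results}

\begin{theorem}\label{thm:main}
Under $(A_1)$--$(A_3)$, every model of $P$ satisfying $(A_2)$ and $(A_3)$ is equivalent to $(W^*,Z^*)$. Algorithm~\ref{alg:main} with $r=13$ returns a model equivalent to $(W^*,Z^*)$ in deterministic time $\poly(L)$. The polynomial does not depend on $s$ or $q$.
\end{theorem}

When $W^*$ is unitary, normalizing the rows of the output transform gives $W^*$ up to a signed permutation, and hence a global minimizer of \eqref{eq:problem}.

\begin{theorem}\label{thm:hard}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $s$ is a power of two and $n=s^2$, some data matrix has two inequivalent unitary models, each with $s$-sparse columns, $ZZ^T=\Id$, and $q^2=1/(s+1)$.
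\item For each fixed $s\ge9$, it is NP-hard to distinguish between the following cases.
\begin{itemize}[itemsep=0pt]
\item $P$ has a unitary model with $s$-sparse columns, $ZZ^T\propto\Id$, and $q^2<9/s$.
\item No unitary $W$ makes all columns of $WP$ $s$-sparse.
\end{itemize}
\end{enumerate}
\end{theorem}

The second case in (b) involves no spectral condition. Thus it is NP-hard to find \emph{any} global minimizer of \eqref{eq:problem}, even when the data are promised to have a perfectly conditioned exact model with $q<3/\sqrt s$.

\subsubsection{Recovery above the Threshold}

\begin{theorem}\label{thm:generic}
For every support pattern, $(A_4)$ holds for all values outside a proper algebraic subset. Suppose that $(A_1)$, $(A_2)$, and $(A_4)$ hold and that $q^2<1/3$. Then every model of $P$ with $q(Z)^2<1/3$ is equivalent to $(W^*,Z^*)$. For any positive integer $r\ge13sq^2$, Algorithm~\ref{alg:main} returns a model equivalent to $(W^*,Z^*)$ in time $N^{O(r)}\poly(L)$.
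\end{theorem}

With neither sparsity nor generic values, we can still list the rows of all models. This remains true under adversarial noise.

\begin{theorem}\label{thm:noise}
Given $P$, $0<\bar q\le1/2$, and $0<\eps\le10^{-6}\bar q$, one can compute in time $N^{O(1+n\bar q^4)}\poly(L,1/\bar q,\log(1/\eps))$ a list of vectors with the following property. Suppose that $WP=Z+H$, where $W$ is invertible, $q(Z)\le\bar q$, and $\|H\|_2\le\eps\,\sigma_{\min}(Z)$. Then every normalized row of $Z$ is, up to sign, within $O(\eps)$ of a vector in the list.
\end{theorem}

\begin{remark}
If $ZZ^T=\Id$ and each column has exactly $s$ nonzeros, then
\[
sn=\sum_k\tr M_{w_k}\le n\bigl(1+(n-1)q^2\bigr),
\]
so $q^2\ge(s-1)/(n-1)$. By \cite[Proposition 1]{RMN}, this value is attained as $N\to\infty$ for uniformly random supports and i.i.d.\ centered values of finite variance. At this value, $(A_3)$ reads $s<\sqrt n$, and Theorem~\ref{thm:generic} applies for $s\le n/3$ with exponent $O(1+s^2/n)$. For such random data, faster methods are available at linear sparsity. Our bounds hold for every matrix that has the same value of $q$ and meets the stated assumptions.
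\end{remark}

\subsubsection{Decoding Radius}

\begin{theorem}\label{thm:decode}
Let $0<\eta\le1/3$ and $0<\eps\le10^{-5}\sqrt\eta$, and let $v$ be a unit vector. In time $\poly(L,1/\eta,\log(1/\eps))$, a deterministic decoder computes a list of $O(\eta^{-32})$ vectors. Every $(\eta,\eps)$-isolated vector $w$ with
\[
\ip{v}{w}^2\ge2\eta
\]
is, up to sign, within $O(\eps)$ of a vector in the list.
\end{theorem}

Atoms are $q^2$-isolated, so a correlation of $\sqrt2\,q$ with an atom is enough. For small $q$, the starting vector may be almost orthogonal to its target.

\subsection{Proofs of the Theorems}

Lemmas~\ref{lem:atoms}--\ref{lem:unique} describe the isolated vectors. Lemmas~\ref{lem:lift} and~\ref{lem:round} analyze the two steps of the decoder, and Lemmas~\ref{lem:seed} and~\ref{lem:alg} supply the seeds. The lower bounds are proved last.

\subsubsection{Isolated Vectors}

\begin{lemma}[Atoms are isolated]\label{lem:atoms}
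Let $(W,Z)$ be a model, with $q=q(Z)<1$ and $\kappa=\kappa(Z)$. Its atoms are $q^2\kappa^{-6}$-isolated, and $\sum_kw_kw_k^T\succeq\kappa^{-2}\Id$. If $\kappa=1$, then $q^2=\max_k\lambda_2(M_{w_k})$.
\end{lemma}

\begin{proof}
Scale so that $\|Z\|_2=1$, and write $Z=BU$. The singular values of $B$ lie in $[1/\kappa,1]$, and its rows are $\rho_kw_k^T$ with $0<\rho_k\le1$. Hence $\sum_kw_kw_k^T\succeq B^TB\succeq\kappa^{-2}\Id$. If $a_k=0$ and $y=B^Ta$, then
\[
y^TM_{w_k}y=\|a^TD_kZ\tilde D_k\|^2\le q^2\kappa^{-8}\|a\|^2\le q^2\kappa^{-6}\|y\|^2 .
\]
These vectors $y$ form a hyperplane, so the Courant--Fischer theorem bounds $\lambda_2(M_{w_k})$. If $\kappa=1$, the hyperplane is $w_k^\perp$, and $\lambda_2(M_{w_k})=\|D_kZ\tilde D_k\|_2^2$.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $\eta<1/2$, and let $w$ and $w'\ne\pm w$ be $\eta$-isolated. Then
\[
|\ip{w}{w'}|\le\mu\qquad\text{and}\qquad\ip{w}{w'}^2\le\mu\,w'^TM_ww' .
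\]
\end{lemma}

\begin{proof}
Put $x=|\ip{w}{w'}|<1$. In the sum $\ip{w}{w'}=\sum_j\ip{w}{u_j}\ip{w'}{u_j}$, only indices in $S(w)\cap S(w')$ contribute. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
x^2\le(w^TM_{w'}w)\,(w'^TM_ww').
\end{equation}
Each factor is at most $\eta+(1-\eta)x^2$. Therefore
\[
0\le\eta+(1-\eta)x^2-x=(1-x)\bigl(\eta-(1-\eta)x\bigr),
\]
and $x\le\mu$. The first factor in \eqref{eq:cs} is then at most $\eta+(1-\eta)\mu^2=\mu$.
\end{proof}

Sparsity enters the upper bounds only through the inequality
\begin{equation}\label{eq:sum}
\sum_kM_{w_k}=\sum_j\|Z^*_{(\cdot,j)}\|_0\,u_ju_j^T\preceq s\,\Id .
\end{equation}

\begin{lemma}[No other isolated vectors]\label{lem:unique}
Assume $(A_1)$ and $(A_2)$, and suppose that the atoms $w_1,\dots,w_n$ are $\eta$-isolated. Up to sign, they are the only $\eta$-isolated vectors in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
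\item $\eta<1/2$ and $\mu s<\lambda_{\min}(\sum_kw_kw_k^T)$;
\item $0<\eta<1/3$ and $(A_4)$ holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w'$ be another $\eta$-isolated vector. Lemma~\ref{lem:sep} and \eqref{eq:sum} give
\[
\sum_k\ip{w_k}{w'}^2\le\mu\sum_kw'^TM_{w_k}w'\le\mu s,
\]
which is impossible in case (i).

For (ii), we first show that $\|u_j\|^2\le2\eta$ whenever column $j$ of $Z^*$ has two nonzeros, say in rows $k$ and $l$. By Lemma~\ref{lem:sep}, $w_kw_k^T+w_lw_l^T\preceq(1+\mu)\Id$. We may therefore assume that $x=\ip{w_k}{u_j}^2/\|u_j\|^2\le(1+\mu)/2$. Since $u_ju_j^T\preceq\eta\Id+(1-\eta)w_kw_k^T$,
\[
1\ge u_j^T\bigl(\eta\Id+(1-\eta)w_kw_k^T\bigr)^{-1}u_j
=\|u_j\|^2\Bigl(1+\frac{1-x}{\mu}\Bigr)\ge\|u_j\|^2\,\frac{1+\mu}{2\mu}=\frac{\|u_j\|^2}{2\eta}.
\]

Now write $w'^TU=a^TZ^*$, and let $A$ be the support of $a$, so that $|A|\ge2$. Let $J$ index the columns of $Z^*$ that are orthogonal to $a$ and whose supports meet $A$. Each of them has at least two nonzeros, and $|J|\le|A|-1$ by $(A_4)$.

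The space $E=\spn(w_k:k\in A)\cap w'^\perp$ has dimension $|A|-1$. Every unit vector $y\in E$ satisfies
\[
1-\eta\le\sum_{j\notin S(w')}\ip{y}{u_j}^2=\sum_{j\in J}\ip{y}{u_j}^2 .
\]
Summing over an orthonormal basis of $E$ gives $(1-\eta)(|A|-1)\le2\eta(|A|-1)$. This contradicts $\eta<1/3$.
\end{proof}

Condition (i) depends only on the normalized rows of $Z^*$. It can be checked on the output of the algorithm by eigenvalue computations, and so serves as a certificate of uniqueness.

\subsubsection{Proof of Theorem~\ref{thm:decode}}\label{sec:decoder}

We argue in exact arithmetic here and treat precision in Appendix~\ref{app:bits}. Fix an $(\eta,\eps)$-isolated vector $w$, let $S$ be as in \eqref{eq:iso}, and put $z=U^Tw$. Say that a unit vector $v$ has \emph{level} $f$ if
\[
\ip{v}{w}^2\ge c^2,\qquad\text{where } c=\sqrt{\eta+(1-\eta)f}.
\]
The hypothesis of the theorem says that the seed has level $\mu$. Given $v$ and $f$, the decoder solves the following convex program in $X\in\R^{n\times n}$ and $\omega,y\in\R^N$:
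\begin{equation}\label{eq:sdp}
\begin{aligned}
\min\ \|X\|_F^2\quad\text{s.t.}\quad
&X\succeq0,\quad\tr X=1,\quad\omega\in[0,1]^N,\quad
\begin{pmatrix}\omega_j&y_j\\y_j&u_j^TXu_j\end{pmatrix}\succeq0\ \ \forall j,\\
&\sum_j\omega_ju_ju_j^T\preceq\eta\,\Id+(1-\eta)X,\qquad
\ip{y}{U^Tv}\ge c-2\eps\sqrt{1-f}.
\end{aligned}
\end{equation}
The variables stand for $ww^T$, the indicator of $S$, and $z_S$. The program does not depend on $w$.

\begin{lemma}[Lifting]\label{lem:lift}
Suppose that $v$ has level $f\in[\mu,1)$ and that $\eps\le10^{-4}\sqrt{f(1-f)}$. Then \eqref{eq:sdp} is feasible, and its optimal $X$ satisfies
\begin{equation}\label{eq:lift}
w^TXw\ge\|X\|_F^2\ge f-10^{-3}f(1-f).
\end{equation}
\end{lemma}

\begin{proof}
Choose the sign of $w$ so that $\ip{v}{w}\ge c$. Splitting $v$ into its components along and orthogonal to $w$ gives
\[
\|(U^Tv)_{S^c}\|\le\eps+\sqrt{1-c^2}\le2\sqrt{1-f}.
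\]
Hence $\ip{z_S}{U^Tv}\ge c-2\eps\sqrt{1-f}$, and $(ww^T,1_S,z_S)$ is feasible. The feasible set is convex and compact. First-order optimality gives $\ip{X}{ww^T-X}\ge0$, which is the first inequality.

Since $\eta\le\mu\le f$, we have $f\le c^2\le2f$. In particular, $c-2\eps\sqrt{1-f}>0$. As $\|U^Tv\|=1$, the constraints give
\[
\bigl(c-2\eps\sqrt{1-f}\bigr)^2\le\|y\|^2\le\sum_j\omega_j\,u_j^TXu_j\le\eta+(1-\eta)\|X\|_F^2 .
\]
Using $1-\eta\ge2/3$, we obtain $\|X\|_F^2\ge f-6c\eps\sqrt{1-f}\ge f-9\eps\sqrt{f(1-f)}$.
\end{proof}

By \eqref{eq:lift}, the quadratic form of $X/\|X\|_F$ at $w$ is at least about $\sqrt f$, which exceeds $f$. The next lemma turns this gain into a vector of higher level. Define
\[
f^+=\begin{cases}
f^{7/8},& f\le2^{-16},\\
f+10^{-3},&2^{-16}<f<0.81,\\
1-0.9(1-f),& f\ge0.81.
\end{cases}
\]

\begin{lemma}[Rounding]\label{lem:round}
In the setting of Lemma~\ref{lem:lift}, one can compute from $X$, $U$, and $f$ a set of unit vectors, one of which has level $f^+$. In the three cases above, the size of the set is at most $f^{-4}$, at most an absolute constant, and one, respectively.
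\end{lemma}

\begin{proof}
Put $\gamma=\sqrt f$ and $G=\|X\|_F$. By \eqref{eq:lift}, $G\ge0.999\gamma$.

\emph{Case 1: $f\le2^{-16}$.} Let $Y=X/G$, so that $0\preceq Y\preceq\Id$ and $a:=w^TYw\ge G$. The numbers $\pi_j=\|Yu_j\|^2$ sum to $\tr Y^2=1$. When $\pi_j>0$, let $x_j=Yu_j/\|Yu_j\|$. By Cauchy--Schwarz and \eqref{eq:iso},
\begin{gather*}
\sum_{j\in S}\pi_j\ip{x_j}{w}^2\ge\Bigl(\sum_{j\in S}z_j\ip{u_j}{Yw}\Bigr)^2\ge(a-\eps)^2,\\
\sum_{j\in S}\pi_j=\tr(Y^2M_S)\le\eta+w^TY^2w\le\eta+a .
\end{gather*}
We have $a\ge0.999\gamma$, $\eps\le10^{-4}\gamma$, and $\eta\le\gamma^2\le\gamma/256$. A second use of Cauchy--Schwarz gives
\begin{equation}\label{eq:fourth}
\sum_j\pi_j\ip{x_j}{w}^4\ge\frac{(a-\eps)^4}{a+\eta}\ge0.9\gamma^3 .
\end{equation}

We keep only a few of the $x_j$. Let $\mathcal T=\sum_j\pi_jx_j^{\otimes4}$. For any tensor $\Delta$, the $\pi$-average of $\|\Delta+x_j^{\otimes4}-\mathcal T\|^2$ is at most $\|\Delta\|^2+1$. We can thus choose $j_1,\dots,j_\ell$ greedily so that
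\[
\Bigl\|\frac1\ell\sum_{i=1}^\ell x_{j_i}^{\otimes4}-\mathcal T\Bigr\|\le\ell^{-1/2}.
\]
Take $\ell=\lceil16f^{-3}\rceil\le f^{-4}$, which makes the error at most $\gamma^3/4$. Pairing with $w^{\otimes4}$ and using \eqref{eq:fourth}, we find a selected vector $x$ with $\ip{x}{w}^4\ge0.65\gamma^3$. Since $f^{-1/8}\ge4$ and $\eta\le f^+$,
\[
\ip{x}{w}^2\ge0.8f^{3/4}\ge3f^+>\eta+(1-\eta)f^+ .
\]

\emph{Case 2: $2^{-16}<f<0.81$.} Let $E$ be the span of the eigenvectors of $X$ with eigenvalue at least $10^{-6}$, and let $\Pi$ be the projector onto $E$. Since $\tr X=1$, the dimension of $E$ is at most $10^6$. We output a $0.01$-net of its unit sphere.

From $G^2\le w^TXw\le G\|\Pi w\|^2+10^{-6}$, we get
\[
\|\Pi w\|^2\ge G-10^{-6}/G\ge\gamma-0.0013 .
\]
Some net point $x$ satisfies $\ip{x}{w}^2\ge(1-10^{-4})\|\Pi w\|^2\ge\gamma-0.0014$. As $\mu\le\gamma^2$,
\[
\frac{\ip{x}{w}^2-\eta}{1-\eta}\ge\gamma-\mu(1-\gamma)-0.0021\ge f+\gamma(1-\gamma)^2-0.0021 .
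\]
On $[2^{-8},0.9]$ we have $\gamma(1-\gamma)^2\ge0.0038$, so the right side exceeds $f^+$.

\emph{Case 3: $f\ge0.81$.} We output a top unit eigenvector $x$ of $X$. Its eigenvalue $\lambda$ lies in $[G^2,G]$, and the other eigenvalues are at most $1-\lambda$. By \eqref{eq:lift}, $G\ge0.8998$ and $1-G^2\le1.001(1-f)$. Moreover,
\[
G^2\le w^TXw\le\lambda-(2\lambda-1)\bigl(1-\ip{x}{w}^2\bigr).
\]
The function $(\lambda-G^2)/(2\lambda-1)$ increases in $\lambda$ because $G^2>1/2$. Hence
\[
1-\ip{x}{w}^2\le\frac{G-G^2}{2G-1}=\frac{1-G^2}{2G+1-1/G}\le0.595(1-f).
\]
Finally, $(1-\eta)(1-f^+)\ge0.6(1-f)$, so $x$ has level $f^+$.
\end{proof}

The decoder starts with $f=\mu$ and the list $\{v\}$. While $1-f\ge2\cdot10^8\eps^2$, it solves \eqref{eq:sdp} for each vector in the list and replaces that vector by the set from Lemma~\ref{lem:round}. Vectors with an infeasible program are dropped. It then replaces $f$ by $f^+$.

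At every step, $f(1-f)\ge\min(\eta,1-f)/2\ge10^8\eps^2$, so both lemmas apply. By induction, the list always contains a vector of level $f$. At termination, this vector is within $2\cdot10^4\eps$ of $\pm w$. The list does not depend on $w$, so the conclusion holds for all admissible $w$ at once.

In Case 1, the successive levels are $\mu^{(7/8)^i}$. Altogether these steps multiply the list size by at most
\[
\prod_{i\ge0}\mu^{-4(7/8)^i}=\mu^{-32}\le\eta^{-32}.
\]
Case 2 occurs at most $810$ times and contributes a constant factor. Case 3 occurs $O(\log(1/\eps))$ times and does not enlarge the list. \qed

\subsubsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:generic}}

\begin{lemma}[Seeds]\label{lem:seed}
Let $h=\sum_jz_ja_j\ne0$, where $\|z\|\le1$ and $\sum_j\|a_j\|^2\le t$. For every $r\ge1$, the span of some $r$ of the vectors $a_j$, with repetitions allowed, contains a unit vector $v$ with
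\[
\ip{v}{h}^2\ge\frac{\|h\|^4}{\|h\|^2+t/r}.
\]
\end{lemma}

\begin{proof}
Draw $j$ with probability $z_j^2/\|z\|^2$, and form $\|z\|^2a_j/z_j$. This vector has mean $h$ and expected squared norm at most $t$. The average $y$ of $r$ independent copies satisfies $\mathbb E\|y\|^2\le\|h\|^2+t/r$ and $\mathbb E\ip{y}{h}^2\ge\|h\|^4$. For some nonzero outcome, $\ip{y}{h}^2/\|y\|^2$ is at least the ratio of these expectations.
\end{proof}

Passing from the unit sphere of a subspace to a $0.1$-net preserves at least a fraction $(1-0.005)^2\ge0.99$ of the largest squared inner product with a given vector.

\begin{lemma}[Correctness of Algorithm~\ref{alg:main}]\label{lem:alg}
Assume $(A_1)$, $(A_2)$, $q^2<1/3$, and $r\ge\max(1,13sq^2)$. Put $b=\kappa^{-2}(Z^*)$ and $\eta^*=q^2b^3$. If the atoms are the only $\eta^*$-isolated vectors up to sign, then Algorithm~\ref{alg:main} returns a model equivalent to $(W^*,Z^*)$ in time $N^{O(r)}\poly(L)$.
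\end{lemma}

\begin{proof}
Suppose inductively that $\mathcal K$ consists of atoms, up to sign, and that $m\ge1$ atoms are missing. By \eqref{eq:sum}, $\sum_k\tr(RM_{w_k})\le sm$. Some missing atom $w$ therefore satisfies
\[
\sum_{j\in S(w)}\|Ru_j\|^2=\tr(RM_w)\le s .
\]
By Lemma~\ref{lem:atoms}, the Gram matrix of the atoms has smallest eigenvalue at least $b$. Hence $\|Rw\|^2\ge b$.

Apply Lemma~\ref{lem:seed} to $Rw=\sum_{j\in S(w)}\ip{w}{u_j}Ru_j$. Vectors in the range of $R$ have the same inner product with $w$ as with $Rw$. So some seed $v$ satisfies
\[
\ip{v}{w}^2\ge\frac{0.99\,b^2}{b+s/r}\ge\frac{0.99\,b^3}{1+s/r}\ge2.4\,\eta^* .
\]
The last step uses $q^2(1+s/r)\le\frac13+\frac1{13}<\frac{0.99}{2.4}$.

Let $\eta$ be the smallest element of $\mathcal E$ with $\eta\ge\eta^*$. If $\eta\ne\min\mathcal E$, then $\eta<1.2\eta^*$, and $\ip{v}{w}^2\ge2\eta$. If $\eta=\min\mathcal E$, then $\eta<0.4/n$, and some seed $e_i$ has $\ip{e_i}{w}^2\ge1/n\ge2\eta$. In both cases, Theorem~\ref{thm:decode} and Appendix~\ref{app:bits} place $\pm w$ among the exact candidates.

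The selected candidate has second eigenvalue at most $\lambda_2(M_w)\le\eta^*$. It is thus an atom, and it is new because it lies outside $\spn(\mathcal K)$. This completes the induction. There are $n$ rounds, each with $N^{O(r)}$ decoder calls, and $1/\eta\le3n$ in every call.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider two models satisfying $(A_2)$ and $(A_3)$, which may coincide. Let $\bar q$ be the larger of their spectral parameters, and let $\kappa$ be the smaller of the condition numbers of their coefficient matrices. By Lemma~\ref{lem:atoms}, the atoms of both models are $\eta$-isolated for $\eta=\bar q^2\kappa^{-6}$. Since $\bar q^2<1/(s+1)$,
\[
\mu s\le\kappa^{-6}\,\frac{s\bar q^2}{1-\bar q^2}<\kappa^{-2}.
\]
Apply Lemma~\ref{lem:unique}(i) to the model with condition number $\kappa$. Its atoms are the only $\eta$-isolated vectors, so the two models are equivalent.

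Taking both models to be $(W^*,Z^*)$ verifies the isolation hypothesis of Lemma~\ref{lem:alg}. Also $q^2<1/3$ and $sq^2<1$, so $r=13$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Fix a support pattern with $p$ entries. Fix a nonempty row set $A$ and a set $J$ of $|A|$ columns whose supports meet $A$. For each unit vector $a$ with support exactly $A$, the equations $a^TZ_{(\cdot,j)}=0$, $j\in J$, are nontrivial and involve disjoint sets of entries. The pairs $(a,Z)$ solving them thus form a semialgebraic set of dimension $(|A|-1)+(p-|A|)=p-1$. Its projection to $Z$ has dimension less than $p$, so it lies in a proper algebraic subset. There are finitely many pairs $(A,J)$, which proves the first claim.

For the other claims, apply Lemma~\ref{lem:unique}(ii) with every $\eta\in(q^2,1/3)$. It shows that the atoms are the only unit vectors with $\lambda_2(M_w)<1/3$, up to sign. Uniqueness now follows from Lemma~\ref{lem:atoms}, and recovery from Lemma~\ref{lem:alg}.
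\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:hard}}

Let $Q\ge2$ be a power of two, and let $\Gamma=\mathbb F_Q^2$. The form $\beta(a,b)=\mathrm{Tr}(a_1b_2+a_2b_1)\in\mathbb F_2$ is symmetric and nondegenerate. The Fourier matrix $\Phi_{ab}=Q^{-1}(-1)^{\beta(a,b)}$ is therefore symmetric and unitary.

For an additive subgroup $V\subseteq\Gamma$, define
\[
g_{V,x,y}(a)=|V|^{-1/2}(-1)^{\beta(a,y)}\,1[a\in x+V].
\]
As $x$ and $y$ run over representatives of $\Gamma/V$ and $\Gamma/V^\perp$, these vectors form an orthonormal basis $\mathcal B(V)$ of $\R^\Gamma$. Summing a character over $x+V$ gives
\begin{equation}\label{eq:fourier}
\Phi g_{V,x,y}=\pm g_{V^\perp,y,x}.
\end{equation}

Each of the $Q+1$ one-dimensional $\mathbb F_Q$-subspaces $V$ satisfies $V^\perp=V$. We call the members of the corresponding bases \emph{line vectors}. Each line vector is $Q$-sparse under both $\Id$ and $\Phi$. Two nonparallel lines meet in one point, so line vectors from different bases have inner product $\pm1/Q$.

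\begin{lemma}[Sparsity forces isolation]\label{lem:lines}
Take $m$ orthogonal copies of $\R^\Gamma$, called blocks, each with its line vectors. Suppose that every line vector is $Q$-sparse in some orthonormal basis of the direct sum. Then each basis vector $w$ lies in a single block, and on that block
\begin{equation}\label{eq:lines}
\frac1{Q+1}\sum_{g:\ \ip{w}{g}\ne0}gg^T=\frac{\Id+Qww^T}{Q+1},
\end{equation}
where $g$ runs over the line vectors. Thus $w$ is $\frac1{Q+1}$-isolated for the data formed by the line vectors of its block.
\end{lemma}

\begin{proof}
First let $w$ be a unit vector in one block. Let $\mathcal D_V$ be the space of traceless matrices that are diagonal in $\mathcal B(V)$. It is spanned by the matrices $gg^T-Q^{-2}\Id$ with $g\in\mathcal B(V)$. The inner products computed above show that the $Q+1$ spaces $\mathcal D_V$ are mutually orthogonal. The projection of $ww^T-Q^{-2}\Id$ onto $\mathcal D_V$ is $\sum_{g\in\mathcal B(V)}(\ip{w}{g}^2-Q^{-2})gg^T$. Bessel's inequality gives
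\[
\sum_g\ip{w}{g}^4-\frac{Q+1}{Q^2}\le1-\frac1{Q^2},
\qquad\text{that is,}\qquad\sum_g\ip{w}{g}^4\le1+\frac1Q .
\]
If a unit vector has squared norms $\alpha_1,\dots,\alpha_m$ in the blocks, the bound becomes $(1+1/Q)\sum_i\alpha_i^2$.

Summing over the $mQ^2$ basis vectors gives $\sum_{w,g}\ip{w}{g}^4\le mQ(Q+1)$. On the other hand, each of the $mQ^2(Q+1)$ line vectors has at most $Q$ nonzero coefficients, so it contributes at least $1/Q$. Equality therefore holds throughout. It follows that each $w$ lies in one block, that $\ip{w}{g}^2\in\{0,1/Q\}$, and that on the block of $w$,
\[
ww^T-Q^{-2}\Id=\sum_g\bigl(\ip{w}{g}^2-Q^{-2}\bigr)gg^T .
\]
Since $\sum_ggg^T=(Q+1)\Id$, this is \eqref{eq:lines}.
\end{proof}

\paragraph{Part (a).}
Take $Q=s$, and let the columns of $P$ be the line vectors divided by $\sqrt{Q+1}$. Then $PP^T=\Id$, and both $W=\Id$ and $W=\Phi$ give $s$-sparse columns. By \eqref{eq:lines} and Lemma~\ref{lem:atoms}, both models have $q^2=1/(s+1)$. They are inequivalent because $\Phi$ has no zero entry.

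\paragraph{Part (b): construction.}
We reduce from 3SAT with three distinct variables in each clause. Let $Q$ be the largest power of two with $9Q/2\le s$, so that $Q\ge2$ and $1/Q<9/s$. For a formula with $m$ variables, the \emph{main space} has one block per variable. We add an \emph{auxiliary space} $\R^{Qs}$, so $n=mQ^2+Qs$. The choice of $\Id$ or $\Phi$ on a block will encode true or false.

Fix a subgroup $V_+$ of order $Q/2$, and put $V_-=V_+^\perp$. To a positive literal we assign the vectors $\sqrt{Q/2}\,g$, $g\in\mathcal B(V_+)$, in the block of its variable. For a negative literal we use $\mathcal B(V_-)$. In either case, number these vectors $h_1,\dots,h_{Q^2}$. Their entries lie in $\{0,\pm1,\pm\frac12\}$. By \eqref{eq:fourier}, each has $Q/2$ nonzero coefficients when the encoded literal is true, and $2Q$ when it is false.

We form two families in the main space, each with a sparsity \emph{budget}.
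\begin{itemize}[itemsep=0pt]
\item The \emph{base family} has budget $Q$. It consists of all line vectors multiplied by $K\sqrt Q$, where $K$ is an integer chosen below.
\item The \emph{clause family} has budget $9Q/2$. For each clause and each $i\le Q^2$, it contains the four vectors $h_i\pm h_i'\pm h_i''$ formed from the three literals. For each clause and each variable absent from it, it also contains the vectors $2h_1,\dots,2h_{Q^2}$ of that variable's positive literal.
\end{itemize}
The outer products of the base family sum to $K^2Q(Q+1)\Id$. Those associated with each clause sum to $2Q\,\Id$.

The matrix $P$ has three kinds of columns.
\begin{enumerate}[itemsep=0pt]
\item \emph{Padded columns} $(h,\delta p)$. Here $h$ runs over both families. If $h$ has budget $b$, then $p$ runs over all vectors in $\{0,\pm1\}^{Qs}$ with exactly $s-b$ nonzeros.
\item \emph{Anchors} $(0,\delta p)$. Here $p$ runs over all signed permutations of the auxiliary vectors $(1,t,\dots,t^{s-1},0,\dots,0)$, for integers $1\le t\le s\binom ns$.
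\item \emph{Fillers}, which are multiples of auxiliary coordinate vectors.
\end{enumerate}
By symmetry, the outer products of the first two kinds sum to $\rho\,\Id\oplus\delta^2\rho'\,\Id$ for some rationals $\rho,\rho'>0$. Choose $K$ so that the clause family contributes a fraction $\theta\le Q^{-2}$ of $\rho$. Then choose a rational $\delta>0$ with $\delta^2\rho'\le\rho/Q$.

For each auxiliary coordinate, add fillers whose squared lengths sum to $\rho-\delta^2\rho'$. This can be done with rational entries: a positive rational $i/j$ equals $ij/j^2$, and each power of two in the binary expansion of $ij$ is a sum of at most two squares. Now $PP^T=\rho\,\Id$. For fixed $s$, the construction takes polynomial time.

\paragraph{Satisfiable formulas.}
Given a satisfying assignment, let $W$ act as $\Id$ on true blocks and on the auxiliary space, and as $\Phi$ on false blocks. Every vector of the clause family has at most $Q/2+2Q+2Q=9Q/2$ nonzero coefficients. All budgets are met, so $WP$ has $s$-sparse columns.

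The atoms are the rows $w$ of $W$. The symmetry $p\mapsto-p$ shows that $M_w$ has no cross terms between the main and auxiliary spaces.

If $w$ is in the main space, the auxiliary part of $M_w$ is at most $\Id/Q$. By \eqref{eq:lines}, the main part restricted to $w^\perp$ has norm at most
\[
\frac{1-\theta}{Q+1}+\theta\le\frac1Q .
\]
If $w$ is an auxiliary coordinate vector, it occurs in at most a fraction $s/(Qs)=1/Q$ of the paddings of each $h$. The main part of $M_w$ is thus at most $\Id/Q$. The auxiliary part restricted to $w^\perp$ receives nothing from the fillers, so it is also at most $\Id/Q$.

Lemma~\ref{lem:atoms} now gives $q^2\le1/Q<9/s$.

\paragraph{Unsatisfiable formulas.}
Suppose that some unitary $W$ makes all columns of $WP$ $s$-sparse. We show that the formula is satisfiable.

Let $I$ be a set of $s$ auxiliary coordinates. The space $\R^I$ contains $s\binom ns$ anchors, any $s$ of which are independent by the Vandermonde determinant. Each of them lies in the span of some $s$ rows of $W$. By the pigeonhole principle, $s$ of them lie in the same span, which must equal $\R^I$. Intersecting these spans shows that every auxiliary coordinate vector is a row of $W$, up to sign.

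The remaining rows form an orthonormal basis of the main space, and the paddings force this basis to meet all budgets. By Lemma~\ref{lem:lines}, it splits into bases of the blocks, and its vectors are $\frac1{Q+1}$-isolated for the line vectors. The rows of $\Id$ and of $\Phi$ are isolated in the same way. By Lemma~\ref{lem:sep}, any two nonparallel vectors among all of these have inner product at most $1/Q$ in magnitude.

Declare a variable true if the basis of its block contains a row of $\Id$, up to sign. In that case the basis contains no row of $\pm\Phi$, because no row of $\Phi$ is orthogonal to a row of $\Id$.

Let $h$ be a vector assigned to a false literal. It is a combination of $Q/2$ rows of $\Id$ if the literal is positive, and of $Q/2$ rows of $\Phi$ if it is negative. In both cases, none of these rows belongs to the basis, even up to sign. Every basis vector $w$ therefore satisfies
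\[
\ip{w}{h}^2\le\frac{Q}{2}\cdot\frac{1}{Q^2}\,\|h\|^2=\frac{\|h\|^2}{2Q}.
\]
By Parseval's identity, $h$ has at least $2Q$ nonzero coefficients. A clause with three false literals would give a vector with at least $6Q$ nonzero coefficients, which exceeds its budget. Hence the assignment satisfies every clause. \qed

\section{Conclusion}\label{sec:concl}

The parameter that bounds the local convergence rate in \cite{RMN} also controls global recovery. Below $q^2=1/(s+1)$, it guarantees uniqueness and exact polynomial-time learning, with no initialization and no random model. At this value uniqueness can fail, and within a constant factor of it the unitary problem becomes NP-hard.

We leave open the worst-case complexity between $1/(s+1)$ and $9/s$, and whether the exponent $sq^2$ can be reduced for generic values. It would also be useful to replace the semidefinite program by an update as cheap as thresholding while keeping the decoding radius.

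\appendix

\section{Finite Precision and Exact Output}\label{app:bits}

\paragraph{The decoder.}
We use the following standard consequence of the ellipsoid method \cite{GLS}. Suppose that a set defined by rational linear matrix inequalities lies in a known ball of radius $R_0$ and contains some ball of radius $\tau$. Then one can find a point of the set that minimizes a given rational convex quadratic to within $\tau$, in time polynomial in the input size and $\log(R_0/\tau)$.

Approximate the coefficients of \eqref{eq:sdp} to within $\tau$ by rationals. Relax every constraint, including both sides of the trace equation, by a sufficiently large $\poly(N)\tau$. The relaxed set is bounded. If $v$ has level $f$, the set contains a ball of radius $\tau$ around $(ww^T,1_S,z_S)$, for the appropriate sign of $w$. We drop $v$ if the method returns no point within its time bound.

Compare the returned point with the segment joining it to $(ww^T,1_S,z_S)$. Near-optimality gives $\ip{X}{ww^T-X}\ge-O(\sqrt\tau)$. The second inequality in \eqref{eq:lift} loses $\poly(N)\tau$. We may also replace $X$ by a nearby positive semidefinite matrix of trace one with a computed spectral decomposition. Then \eqref{eq:lift} holds with additive error $\poly(N)\sqrt\tau$.

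The estimates in Lemma~\ref{lem:round} magnify errors by at most $\poly(N,1/\eta)$. In Case 1 this uses the fact that $y\mapsto y^{\otimes4}/\|y\|^2$, extended by zero, is Lipschitz on bounded sets. The three cases reach level $f^+$ with slack at least $f^+$, $4\cdot10^{-4}$, and $0.005(1-f)$, respectively. Each is at least a constant times $\eps^2$. Taking $\tau=(\eta\eps/N)^C$ for a large absolute constant $C$ therefore preserves every level, including after rounding $f$ and the list vectors to rationals.

\paragraph{Exact candidates.}
Let $w$ be $\eta$-isolated with $\eta<1$. The eigenvalue one of $M_w$ is simple. Hence, up to scale, $z=U^Tw$ is the only vector in the row space of $P$ that vanishes outside $S(w)$. By Cramer's rule, the ratios $z_i/z_j$, $j\in S(w)$, are rationals whose bit length is at most some $L'=\poly(L)$.

Run the decoder with $\eps=2^{-CL'}N^{-C}$, for a large absolute constant $C$. For each output $v$, divide $U^Tv$ by its entry of largest magnitude. Then use continued fractions to round each entry to the nearest rational with denominator at most $2^{L'}$. Distinct rationals of this kind differ by at least $2^{-2L'}$. So if $v$ is within $O(\eps)$ of $\pm w$, the result is exactly proportional to $z$. Results outside the row space of $P$ are discarded.

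Candidates are stored as these rational vectors in $\R^N$. Their supports and linear dependencies are computed exactly. The vectors $U^TRu_j$ are also rational, so the seed subspaces can be computed exactly before the nets are formed. Finally, $\lambda_2(M_w)$ is the second eigenvalue of the rational matrix
\[
(PP^T)^{-1}\sum_{j\in S(w)}P_{(\cdot,j)}P_{(\cdot,j)}^T .
\]
Such eigenvalues can be compared exactly in polynomial time by isolating the roots of the characteristic polynomials.

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

Put $\eta=4\bar q^2/3\le1/3$ and $r=\lceil10(1+n\eta^2)\rceil$. Take $0.1$-nets of the unit spheres of the spans of all $r$-tuples of columns of $U$. Run the decoder with parameters $(\eta,2\eps)$ on every net point, and apply $U^T$ to the outputs. This is allowed because $2\eps\le10^{-5}\sqrt\eta$, and it takes the stated time.

To prove correctness, scale so that $\|Z\|_2=1$, and put $\sigma=\sigma_{\min}(Z)$. Write $Z+H=BU$, so that $\sigma_{\min}(B)\ge(1-\eps)\sigma$. Let $S$ be the support of row $k$ of $Z$, and let $w_0$ be the normalized $k$th row of $B$. Then $U^Tw_0$ is within $O(\eps)$ of the normalized $k$th row of $Z$, and
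\[
w_0^T(\Id-M_S)w_0\le\frac{\eps^2}{(1-\eps)^2}\le4\eps^2 .
\]
If $a_k=0$, then
\[
\|a^TBU\tilde D_k\|\le(\bar q\sigma^4+\eps\sigma)\|a\|\le\frac{\bar q+\eps}{1-\eps}\,\|B^Ta\|\le\sqrt\eta\,\|B^Ta\| .
\]
Hence $\lambda_2(M_S)\le\eta$, and the top eigenvalue $\lambda$ of $M_S$ is at least $1-4\eps^2$. A top unit eigenvector $w$ is therefore $(\eta,2\eps)$-isolated. Moreover, $(1-\eta)(1-\ip{w}{w_0}^2)\le4\eps^2$, so $w$ is within $O(\eps)$ of $\pm w_0$.

Apply Lemma~\ref{lem:seed} to $\lambda w=\sum_{j\in S}\ip{w}{u_j}u_j$ with $t=1+n\eta\ge\tr M_S$. Since $\eta t/r\le0.1$, some net point $v$ satisfies
\[
\ip{v}{w}^2\ge\frac{0.99\lambda^2}{1+t/r}\ge\frac{0.98\,\eta}{1/3+0.1}\ge2\eta .
\]
Theorem~\ref{thm:decode} completes the proof. \qed

\end{document}
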